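# Provably efficient classification of stellar rank at any mode number and energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stellar rank measures the non-Gaussian resource of a continuous-variable state. Existing methods for determining it require a good guess of the state, labeled examples close to it, or a number of copies that grows with the system size. Here, we show that none of these is necessary. We consider the stellar fidelity, which for a pure state is its largest fidelity with a state of stellar rank at most $r$. We prove that, above any fixed threshold greater than $1/2$, it can be estimated to accuracy $\varepsilon$ from $\mathrm{poly}(r,1/\varepsilon)$ copies. The input is arbitrary, and the bound depends on neither the number of modes nor the energy. In particular, stellar rank is tolerantly testable, and the rank of any Gaussian transform of a multimode Fock state can be identified without training data. We also prove that $\Omega(\sqrt r)$ copies are necessary. The protocol distills a quantum reference frame from the input and then tests all nearby Gaussian transformations in one collective measurement.

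## I. Introduction

Non-Gaussianity is required for quantum advantage in continuous-variable (CV) computation. Stellar rank grades this resource by the degree of the polynomial that multiplies a Gaussian in the holomorphic wavefunction [1,2]. The rank controls the cost of classical simulation [3], and the associated fidelities constrain Gaussian state conversion [4]. It is therefore natural to ask how many copies of an unknown state are needed to measure it.

Current answers rely on prior information or grow with the number $m$ of modes. Witnesses certify lower bounds on the rank, but they must be matched to the state [5–7]. Gaussian transforms of Fock states can be learned in full, at a cost that increases with $m$ [8]. Anai *et al.* [9] recently proved that a quantum kernel method separates ranks zero and one with $\mathrm{poly}(m)$ measurements, and demonstrated it on a photonic processor. Their guarantee requires one class to cluster around polynomially many representative states.

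More is known at rank zero. Following Ref. [10], three works showed that Gaussianity of a pure state is testable with a number of copies independent of $m$ [11–13]. The fidelity of an arbitrary state with the pure Gaussian states can be estimated at a cost that depends on $m$ and on the energy [14]. To our knowledge, no mode-independent test was known for any positive rank.

Here, we give such a test for every rank. Its cost is polynomial in the rank, and it needs no representatives, no energy bound and no purity assumption. It also tolerates any constant infidelity below $1/2$.

## II. Estimation of stellar fidelity

A pure $m$-mode state has stellar rank at most $r$ if it equals $G|\phi\rangle$, where $G$ is a Gaussian unitary and $|\phi\rangle$ has at most $r$ photons. Let $\Pi_{\le r}$ project onto at most $r$ photons, and define

$$f_r(\rho):=\sup_G\ \mathrm{Tr}\big[\rho\,G\,\Pi_{\le r}G^\dagger\big].$$

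For a pure state, $f_r$ is the stellar fidelity [4,5]. For a mixed state, it is the largest probability of counting at most $r$ photons after one Gaussian unitary.

The supremum runs over a noncompact set with $\Theta(m^2)$ parameters. The following theorem shows that its value can be measured at a cost that does not depend on this dimension.

**Theorem 1.** *Fix a constant $f_*\in(1/2,1)$. For every $r$ and $\varepsilon$, a measurement on $\mathrm{poly}(r,1/\varepsilon)$ copies of an arbitrary $m$-mode state $\rho$ estimates $\max\{f_r(\rho),f_*\}$ to within $\varepsilon$ with high probability. The number of copies does not depend on $m$ or on the energy of $\rho$.*

The formal statement is Supplementary Theorem S1. A polynomial dependence on the rank cannot be avoided.

**Theorem 2.** *There is a constant $\varepsilon_0>0$ such that, for large $r$ and $m=r^3$, distinguishing pure states of stellar rank at most $r$ from pure states with $f_r\le1-\varepsilon_0$ requires $\Omega(\sqrt r)$ copies.*

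The proof is given in Supplementary Sec. E.

## III. Application: classification of stellar rank

The task of Ref. [9] is to label a state $G|\mathbf n\rangle$ by its rank $|\mathbf n|=n_1+\dots+n_m$. When $G$ is unrestricted, the margin condition of that work fails for every finite set of representatives, because a large displacement makes a state almost orthogonal to all of them. Theorem 1 solves the unrestricted task.

**Corollary 1.** *Let $G$ be an unknown Gaussian unitary and $|\phi\rangle$ an unknown state with exactly $s\le r$ photons, such as a product of Fock states. Then $s$ can be identified with high probability from $\mathrm{poly}(r)$ copies of $G|\phi\rangle$, independently of $m$ and $G$.*

## IV. Conclusion and outlook

We have shown that the copy complexity of testing stellar rank is polynomially related to the rank, however large or energetic the system is. The result concerns copies only: the measurements are collective, the degree of the polynomial is large, and we do not bound the gate count. Finding the optimal degree and a practical optical implementation remain open. So does the range $f_r\le1/2$, where a state can be spread equally over several distant Gaussian frames.

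## Methods

We call a pure Gaussian state $G|0\rangle$ a *frame*, since it determines the photon number operator $GNG^\dagger$. The protocol has three steps.

1. **Filtering.** A test on blocks of logarithmically many copies removes the part of the input that has high energy in the optimal frame.
2. **Distillation.** The filtered copies are converted into copies of a pure Gaussian state near that frame. The output is checked with swap tests and the Gaussianity test of Ref. [11].
3. **Frame search.** With these states as a quantum reference frame [15], fresh copies of $\rho$ are compared with all nearby frames at once.

The main work is to show that the third step is sound. From a large acceptance probability we extract a single frame, and then remove photons in that frame one at a time. A bound on Young diagrams makes the errors of these $r+1$ removals add instead of multiply.

Several ideas come from earlier work. The rotation symmetry of copies was used for testing in Ref. [10], and Ref. [14] also finds a coarse frame before optimizing. The distillation resembles qubit purification [16]. Replacing an unknown witness by a fixed state after amplification is familiar from quantum proof systems [17,18]. Using the second-order condition at a maximizer is related to the argmax rounding of Ref. [19].

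---

# Supplementary Information

Throughout, $C$ and $c$ denote positive constants that depend at most on $f_*$ and may change between occurrences. The norm of a tuple of vectors is the norm in the direct sum.

## A. GAUSSIAN FRAMES AND SYMMETRIES OF COPIES

### 1. Frames

We realize the $m$-mode space $\mathcal H$ as entire functions of $z\in\mathbb C^m$, with $a_i^\dagger=z_i$ and $a_i=\partial_i$. For a symmetric matrix $A$ and $\beta\in\mathbb C^m$, set

$$q(z)=\tfrac12z^TAz+\beta^Tz,\qquad \|q\|^2=\|A\|_F^2+|\beta|^2 .$$

These polynomials form a Hilbert space $\mathcal Q$. We call $q$ a frame if $\|A\|<1$. The pure Gaussian states are $g_q=e^q/\|e^q\|$, and the canonical annihilation operators of $g_q$ are

$$b=D^{-1}(\partial-Az-\beta),\qquad D=(1-A\bar A)^{1/2}.$$

Let $N_q=\sum_ib_i^\dagger b_i$ and $N=N_0$. The spectral subspace $N_q\le r$ is $\mathcal H_{q,r}=\{Fe^q:\deg F\le r\}$. We denote its projector by $\Pi_{q,r}$, so that $f_r(\rho)=\sup_q\mathrm{Tr}\,\rho\Pi_{q,r}$.

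The mean $\alpha$ of $g_q$ solves $\alpha-A\bar\alpha=\beta$. The standard Gaussian formulas are

$$\nu(q):=\langle g_q|N|g_q\rangle=\mathrm{Tr}[A\bar AD^{-2}]+|\alpha|^2\le\frac{\|q\|^2}{(1-\|A\|)^2},\tag{A1}$$

$$\log\|e^q\|^2=-\log\det D+|\alpha|^2-\mathrm{Re}\,\bar\alpha^TA\bar\alpha.\tag{A2}$$

**Lemma 1 (Comparison of frames).** *Let $\nu=\nu(q)$ and $\nu'=\langle0|N_q|0\rangle$.*

*(i) We have $\|N_q\chi\|\le C(1+\nu')\|(N+1)\chi\|$ and $N_q\le C(1+\nu')(N+1)$. Both bounds also hold with $N,N_q$ exchanged and $\nu$ in place of $\nu'$.*

*(ii) We have $\nu\le C(1+\nu')^2$.*

*(iii) A state with $\langle a_i\rangle=\langle a_ia_l\rangle=0$ for all $i,l$ satisfies $\langle N_q\rangle\ge\langle N\rangle+\nu'$.*

*Proof.* Write $b=Ua+Va^\dagger+\kappa$. Then $U^\dagger U=1+V^T\bar V$ and $\nu'=\|V\|_F^2+|\kappa|^2$. Normal ordering gives

$$N_q=a^\dagger(U^\dagger U+V^T\bar V)a+\big[a^\dagger U^\dagger Va^\dagger+a^\dagger(U^\dagger\kappa+V^T\bar\kappa)+\mathrm{h.c.}\big]+\nu' ,$$

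which proves (iii). The three coefficients are $O(1+\nu')$ in the operator, Frobenius and Euclidean norms, respectively. This gives the first bound in (i), and operator monotonicity of the square root gives the second. The inverse map $a=U^\dagger(b-\kappa)-V^T(b^\dagger-\bar\kappa)$ has the same form. It gives the exchanged bounds and $\nu\le\nu'+4(1+\nu')\nu'$. ∎

### 2. Width

The passive group $U(m)$ acts diagonally on $\mathcal H^{\otimes k}$, with isotypic components labeled by Young diagrams $\mu$. A vector has *width* at most $\ell$ if only diagrams with at most $\ell$ rows occur in it. We use two standard facts.

- These vectors form the closed span of the states that occupy only some $\ell$-dimensional space of modes, the same in every copy.
- In a tensor product of polynomial representations, the diagram of each constituent contains the diagram of each factor. A width bound on a system therefore passes to its subsystems.

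**Lemma 2 (Typical width).** *If $\mathrm{Tr}\,\sigma N\le E$, then $\sigma^{\otimes k}$ has width at least $\ell$ with probability at most $(e^2Ek/\ell^2)^\ell$.*

*Proof.* Let $a_{j,i}$ annihilate mode $i$ of copy $j$. Consider $\sum_MM^\dagger M$, where $M$ runs over the $\ell\times\ell$ minors of $(a_{j,i})$. By the Capelli identity [20], its eigenvalue on $\mu$ is

$$\sum_{i_1<\dots<i_\ell}\ \prod_{t=1}^\ell(\mu_{i_t}+\ell-t).$$

This is at least $\ell!$ when $\mu$ has at least $\ell$ rows. The expectation in $\sigma^{\otimes k}$ equals $\binom k\ell\ell!$ times the sum of the principal $\ell\times\ell$ minors of $(\mathrm{Tr}\,\sigma a_i^\dagger a_l)$, so it is at most $\binom k\ell E^\ell$. Markov's inequality proves the claim. ∎

### 3. Rotations of copies

A real interferometer splits $p+1$ copies into a *mean register*, along $\mathbf 1=(1,\dots,1)$, and $p$ *relative registers*. The orthogonal matrices $o$ that fix $\mathbf 1$ form a group $O(p)$. They act by interferometers $R_o$ that commute with $G^{\otimes(p+1)}$ for every Gaussian unitary $G$.

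On the relative registers, define

$$\Delta=\sum_{i,l}B_{il}^\dagger B_{il},\qquad B_{il}=\sum_{j=1}^pa_{j,i}a_{j,l}.$$

Howe duality [21] states that

$$\mathcal H^{\otimes p}=\bigoplus_\lambda\mathcal D_\lambda\otimes[\lambda],\qquad \ker\Delta=\bigoplus_\lambda S_\lambda(\mathbb C^m)\otimes[\lambda].\tag{A3}$$

Here, $[\lambda]\subset(\mathbb C^p)^{\otimes|\lambda|}$ are inequivalent irreducible representations of $O(p)$, and $S_\lambda$ is the $U(m)$ representation with the same diagram. Every vector in $\mathcal D_\lambda\otimes[\lambda]$ has at least $|\lambda|$ photons.

Let $N_{\rm rel}$ count photons in the relative registers. Normal ordering gives $\Delta=\mathcal C_{U(p)}-N_{\rm rel}-\mathcal C_{O(p)}$. The two Casimir operators have eigenvalues $\sum_{x\in\mu}(p+2\,\mathrm{ct}(x))$ and $\sum_{x\in\lambda}(p-1+2\,\mathrm{ct}(x))$, where the content $\mathrm{ct}(x)$ of a box is its column minus its row.

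If $\mu$ has at most $p/4$ rows, Littlewood's restriction rule [22] gives $\lambda\subseteq\mu$. Hence, on that subspace,

$$\Delta=\sum_{x\in\mu/\lambda}\big(p-1+2\,\mathrm{ct}(x)\big)\ \ge\ \frac p2\,\big(N_{\rm rel}-|\lambda|\big).\tag{A4}$$

In particular, the nonzero eigenvalues of $\Delta$ there are at least $p/2$.

## B. TEST IN AN APPROXIMATELY KNOWN FRAME

This section constructs a test that is sound for all states. It is complete when a good frame has bounded $\nu(q)$.

### 1. An operator that dominates all nearby frames

Fix an integer $K$. We introduce an auxiliary space $\mathcal R$, which is used only to define and analyze the measurement. It consists of $K+1$ copies of $\mathcal H$, with variables $y_0,\dots,y_K$, and the bosonic Fock space over $\mathcal Q$. For each frame, define

$$\Omega_q=\exp\Big(\sqrt K\beta^Ty_0+\frac12\sum_{j=0}^Ky_j^TAy_j\Big)\otimes\bigoplus_{j\ge0}\frac{(\sqrt K\,q)^{\otimes j}}{\sqrt{j!}} .$$

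Then $\langle0|\Omega_q\rangle=1$, and Eqs. (A1) and (A2) give $\|\Omega_q\|^2\le e^{6K\nu(q)}$.

Let $P$ project onto the closed span of the spaces $\mathcal H_{q,r}^{\otimes k}\otimes\Omega_q$ over all frames. Define $X=\langle0|P|0\rangle_{\mathcal R}$, an operator on $\mathcal H^{\otimes k}$. Both $P$ and $X$ commute with $U(m)$, and

$$X\ge e^{-6K\nu(q)}\,\Pi_{q,r}^{\otimes k}\qquad\text{for every frame }q.\tag{B1}$$

Let $\hat q=(\hat A,\hat\beta)$ be the annihilation operators of the last factor of $\mathcal R$, divided by $\sqrt K$. Thus $\hat q\,\Omega_q=q\,\Omega_q$. In an orthonormal basis of $\mathcal Q$, they satisfy $[\hat q_v,\hat q_{v'}^\dagger]=\delta_{vv'}/K$. On $\mathcal H\otimes\mathcal R$, put

$$\hat b=\partial_z-\hat Az-\hat\beta .$$

The phase rotations in $U(m)$ define a degree, in which the quanta of $A$ count twice. Let $\mathcal W_t$ be the span of the homogeneous components of the vectors $Fe^q\otimes\Omega_q$ with $\deg F\le t$. Phase rotations permute these generators, so $\mathcal W_t$ is exactly the set of vectors of bounded degree in their closed span.

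Homogeneous differential identities pass from the generators to their components. Since $\hat b(Fe^q\otimes\Omega_q)=(\nabla F)e^q\otimes\Omega_q$, we obtain

$$\hat q_v\mathcal W_t\subset\mathcal W_t,\qquad \hat b_i\mathcal W_t\subset\mathcal W_{t-1},\qquad \mathcal W_{-1}=0 .$$

Likewise, $\partial_{y_j}=\hat Ay_j$ on $\mathcal W_t$ for $1\le j\le K$.

Below, vectors may carry additional tensor factors on which these operators do not act. Fix an integer $\ell$. We call a vector *admissible* if it has bounded degree, satisfies $\partial_{y_j}=\hat Ay_j$ for $1\le j\le K$, and has width at most $\ell$ in $y_1,\dots,y_K$. Admissibility is preserved by $\hat q$, by $\hat b$, and by contracting factors outside $\mathcal R$.

### 2. Two norm inequalities

For a tuple $\xi=(\xi_1,\dots,\xi_m)$, define $Y\xi=(y_j^T\xi)_{j=1}^K$.

**Lemma 3 (Upper bound).** *Every $\Xi\in\mathcal W_t$ satisfies $\|Y\hat b\,\Xi\|^2\le(1+1/K)\,t(K+t-1)\|\Xi\|^2$.*

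*Proof.* Make the orthogonal change of variables

$$z'=\frac{\sqrt Kz-y_0}{\sqrt{K+1}},\qquad y_0'=\frac{z+\sqrt Ky_0}{\sqrt{K+1}} .$$

The linear term in the exponent of $e^q\otimes\Omega_q$ then involves only $y_0'$. This vector is therefore invariant under the group $O(K+1)$ that rotates $(z',y_1,\dots,y_K)$.

Since $\deg F\le t$, only representations with at most $t$ boxes occur in $\mathcal W_t$. On these, the Casimir operator is at most $t(K+t-1)$. Rotations among $y_1,\dots,y_K$ fix $\Xi$. Each remaining generator $y_j^T\partial_{z'}-z'^T\partial_{y_j}$ acts on $\mathcal W_t$ as $\sqrt{K/(K+1)}\;y_j^T\hat b$. Summing their squared norms proves the claim. ∎

**Lemma 4 (Lower bound).** *Let $A_1$ be symmetric, with $\|A_1\|<1$ and rank at most $d$, and let $D_1=(1-A_1\bar A_1)^{1/2}$. If the components of $\xi$ are admissible, then*

$$\|Y(1-\hat A\bar A_1)D_1^{-1}\xi\|^2\ge(K-\ell-d)\|\xi\|^2 .$$

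*Proof.* Admissibility gives

$$y_j^T(1-\hat A\bar A_1)D_1^{-1}\xi=(y_j-\bar A_1\partial_{y_j})^TD_1^{-1}\xi .$$

The operators on the right are the creation operators of the frame $(A_1,0)$. They equal $G_1y_{j,i}G_1^\dagger$, where $G_1$ squeezes at most $d$ modes. The norm in question is therefore $\|Y\xi'\|$, where $\xi'_i=(G_1^\dagger)^{\otimes K}\xi_i$ has width at most $\ell+d$ in $y_1,\dots,y_K$.

Next,

$$(Y^\dagger Y\xi')_i=K\xi'_i+\sum_{j,l}y_{j,l}\,\partial_{y_{j,i}}\xi'_l .$$

The last operator is the sum of the transpositions of the index $i$ with the mode label of each photon. Its eigenvalues on $S_\mu\otimes\mathbb C^m$ are the contents of the boxes that can be added to $\mu$. These contents are at least $-(\ell+d)$. ∎

### 3. Extraction of a single frame

The next lemma is the converse of Eq. (B1). Let $\Pi_{[n,\ell]}$ project $\mathcal H^{\otimes k}$ onto total photon number at most $n$ and width at most $\ell$.

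**Lemma 5 (Extraction).** *There is a constant $C_0$ with the following property. Suppose that*

$$h:=n/K\ge1,\qquad K\ge C_0(r+1)^2h^5,\qquad \ell\le\frac K{C_0(r+1)} .$$

*Let $\sigma\ge0$ have trace at most one, and let $\vartheta>0$. If $\mathrm{Tr}[\Pi_{[n,\ell]}X\sigma^{\otimes k}]>e^K\vartheta^k$, then there is a frame $q_0$ with $\nu(q_0)\le Ch^3$ and*

$$\sqrt{\mathrm{Tr}\,\sigma\Pi_{q_0,r}}\ \ge\ \sqrt\vartheta-C(r+1)h^{5/2}K^{-1/2}.\tag{B2}$$

*Proof.* Let $\psi$ purify $\sigma$, and put $\Xi=P(\Pi_{[n,\ell]}\psi^{\otimes k}\otimes|0\rangle)$. Because $P$ commutes with $U(m)$, the vector $\Xi$ is admissible and has degree at most $n$. With respect to each of the $k$ copies, it lies in $\mathcal W_r$. Moreover,

$$\|\langle\psi^{\otimes k}|\Xi\rangle\|\ge\|\Xi\|^2>e^K\vartheta^k .$$

*Step 1: concentration of $\hat q$.* Over complex vectors $\zeta$ and integers $0\le j\le k$, maximize

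$$M(\zeta,j)=\vartheta^{-j}\,e^{-h|\zeta|^2/K}\,\big\|e^{\zeta\cdot\hat q}\langle\psi^{\otimes j}|\Xi\rangle\big\|^2 .$$

The maximum is attained, since the squared norm is a polynomial in $\zeta,\bar\zeta$. In degree at most $n$ we have $\|\zeta\cdot\hat q\|\le\sqrt h\,|\zeta|$. Hence $M(\zeta,0)\le e^K\|\Xi\|^2<M(0,k)$, and a maximizer $(\zeta,j)$ has $j\ge1$.

Let $\Xi_r$ be the normalization of $e^{\zeta\cdot\hat q}\langle\psi^{\otimes(j-1)}|\Xi\rangle$. From now on, $z$ denotes the variable of copy $j$. The inequality $M(\zeta,j)\ge M(\zeta,j-1)$ gives

$$\|\langle\psi|\Xi_r\rangle\|^2\ge\vartheta.\tag{B3}$$

Let $\Psi$ be the normalization of $\langle\psi|\Xi_r\rangle$. Define

$$q_0=(A_0,\beta_0)=\langle\Psi|\hat q|\Psi\rangle,\qquad \delta\hat q=\hat q-q_0 .$$

The degree bound gives $\|q_0\|^2\le h$.

At the maximum, the Laplacian of $\log M$ along each complex line is nonpositive. This says that $\|(u\cdot\delta\hat q)\Psi\|^2\le h/K$ for every unit vector $u$. The commutation relations then give

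$$\|(u\cdot\delta\hat q)^\dagger\Psi\|\le\eta:=\sqrt{(h+1)/K}.\tag{B4}$$

Equivalently, every vector $\Theta$ of bounded degree satisfies

$$\sum_{i,l}\|\langle\Psi|\delta\hat A_{il}\Theta\rangle\|^2+\sum_i\|\langle\Psi|\delta\hat\beta_i\Theta\rangle\|^2\le\eta^2\|\Theta\|^2.\tag{B5}$$

*Step 2: $q_0$ is a frame.* By the Takagi factorization, some unit vector $v$ has $v^TA_0v=\|A_0\|$. Put $\hat x=v^T\hat Av$. For $0\le s<1$, apply Lemma 4 with

$$\bar A_1=svv^T,\qquad \xi=D_1(1-\hat A\bar A_1)^{-1}\bar v\,\Psi .$$

The inverse is a finite series, because $\hat A$ lowers the degree. We have $v^T\xi=\sqrt{1-s^2}\,(1-s\hat x)^{-1}\Psi$ and $\|Y\bar v\Psi\|^2\le K+n$. Therefore

$$\|(1-s\hat x)^{-1}\Psi\|^2\le\frac{4h}{1-s}.$$

Now $1=\langle(1-s\hat x)^\dagger\Psi|(1-s\hat x)^{-1}\Psi\rangle$, so Eq. (B4) yields

$$\big|1-s\|A_0\|\big|+\eta\ge\sqrt{(1-s)/(4h)} .$$

For large $C_0$ we have $\eta\le1/(32h)$. Thus $|1-s\|A_0\||\ge3/(32h)$ throughout $0\le s\le1-1/(16h)$. By continuity, $1-s\|A_0\|$ stays positive on this interval. Its right endpoint and Eq. (A1) give

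$$\|A_0\|\le1-\frac1{32h},\qquad \|D_0^{-1}\|^2\le32h,\qquad \nu(q_0)\le Ch^3,\tag{B6}$$

where $D_0=(1-A_0\bar A_0)^{1/2}$.

*Step 3: removal of photons.* Now let $A_1$ be the part of the Takagi decomposition of $A_0$ with squared singular values at least $1/(r+2)$. Its rank $d$ is at most $(r+2)h$, and

$$(1-A_0\bar A_1)D_1^{-1}=D_1,\qquad \|D_0^{-1}D_1\|^2\le\frac{r+2}{r+1},\qquad \|\bar A_1D_1^{-1}\|_F\le Ch.\tag{B7}$$

For $t=r,\dots,1$, define $\Xi_{t-1}$ by

$$\sqrt t\,(1-\hat A\bar A_1)D_1^{-1}\,\Xi_{t-1}=\hat b\,\Xi_t .\tag{B8}$$

Each step adds one mode index, on which the matrices act. The components of $\Xi_t$ are admissible and lie in $\mathcal W_t$. In particular, Eq. (B8) also holds for $t=0$, with $\Xi_{-1}=0$.

Lemmas 3 and 4 give

$$\|\Xi_{t-1}\|^2\le\frac{(1+1/K)(K+r)}{K-\ell-d}\,\|\Xi_t\|^2\le\Big(1+\frac1{r+1}\Big)\|\Xi_t\|^2 .$$

Hence $\|\Xi_t\|^2\le e$ for every $t$.

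*Step 4: summation of errors.* Put $\chi_t=\langle\Psi|\Xi_t\rangle$, and let $b$ denote the annihilation operators of $q_0$. Contracting Eq. (B8) with $\Psi$ gives

$$b\chi_t=\sqrt t\,D_0^{-1}D_1\chi_{t-1}+D_0^{-1}\big(E_1+E_2-\sqrt t\,E_3\big),\tag{B9}$$

where

$$E_1=\langle\Psi|\delta\hat A\,z\,\Xi_t\rangle,\qquad E_2=\langle\Psi|\delta\hat\beta\,\Xi_t\rangle,\qquad E_3=\langle\Psi|\delta\hat A\,\bar A_1D_1^{-1}\Xi_{t-1}\rangle .$$

Equation (B5) gives $\|E_2\|\le C\eta$. Combined with Cauchy–Schwarz and Eq. (B7), it gives $\|E_3\|\le Ch\eta$.

By Lemma 1(i) and Eq. (B6), the column $a(N_{q_0}+1)^{-1/2}$ has norm at most $Ch^{3/2}$. Its adjoint is the row $(N_{q_0}+1)^{-1/2}z^T$. Equation (B5) therefore gives

$$\|(N_{q_0}+1)^{-1/2}E_1\|\le Ch^{3/2}\eta .$$

Let $J_t=(1-\Pi_{q_0,t-1})(N_{q_0}+1)^{-1/2}$, with $\Pi_{q_0,-1}=0$. Then $\|J_t\|\le(t+1)^{-1/2}$, and

$$\delta_t:=\|(1-\Pi_{q_0,t})\chi_t\|=\|J_t\,b\chi_t\| .$$

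Apply $J_t$ to Eq. (B9). Since $\frac t{t+1}\cdot\frac{r+2}{r+1}\le1$, we obtain $\delta_t\le\delta_{t-1}+Ch^2\eta$, with $\delta_{-1}=0$. Hence $\delta_r\le C(r+1)h^2\eta$.

Finally, Eq. (B3) and $\|\chi_r\|\le1$ give

$$\sqrt\vartheta\le|\langle\psi|\chi_r\rangle|\le\|\Pi_{q_0,r}\psi\|+\delta_r ,$$

which is Eq. (B2). ∎

### 4. The test

**Lemma 6 (Frame search).** *Let $\bar\nu\ge1$, $\theta\in[1/2,1]$ and $\varepsilon\in(0,1/4]$. There is a test on $\mathrm{poly}(r,\bar\nu,1/\varepsilon)$ copies of $\rho$ that, with probability at least $0.95$,*

- *accepts if $\mathrm{Tr}\,\rho\Pi_{q,r}\ge\theta$ for some frame with $\nu(q)\le\bar\nu$;*
- *rejects if $f_r(\rho)\le\theta-\varepsilon$.*

*Proof.* Put $\gamma=\varepsilon/10$. With sufficiently large constants $C_1,C_2$, choose

$$k=\lceil10\bar\nu/\gamma\rceil K,\qquad n=\lceil C_1\bar\nu(r+1)\rceil k,\qquad h=n/K,$$

$$n_0=\lceil C_2(r+1)h^3/\gamma^2\rceil,\qquad k'=\lceil1/\gamma\rceil k,\qquad \ell=\lceil10\sqrt{n_0k'}\,\rceil .$$

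The numbers $h$ and $n_0$ do not depend on $K$, and $\ell$ grows as $\sqrt K$. A polynomially large $K$ therefore meets the hypotheses of Lemma 5 and makes the error in Eq. (B2) at most $\gamma/2$.

The test first measures $\Pi_{\le n_0}$ on each of $k'$ copies and discards those that fail. Let $\Pi_{[n]}$ project $k$ copies onto at most $n$ photons in total. On the surviving copies, the test accepts with the effect

$$T=\Gamma\,\frac{\bar X}{\bar X+\tau},\qquad \bar X=\binom{k'}k^{-1}\sum_S(\Pi_{[n]}X)_S,\qquad \tau=e^{-7\bar\nu K}(\theta-3\gamma)^k .$$

Here, $S$ runs over the $k$-element sets of survivors, and $\Gamma$ projects the survivors onto width at most $\ell$. The projector $\Gamma$ commutes with every term of $\bar X$.

Let $\sigma=\Pi_{\le n_0}\rho\Pi_{\le n_0}$. For every frame with $\nu(q)\le Ch^3$, Lemma 1(i) gives

$$|\mathrm{Tr}(\rho-\sigma)\Pi_{q,r}|\le2\|(1-\Pi_{\le n_0})\Pi_{q,r}\|\le\gamma.\tag{B10}$$

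*Soundness.* A width bound passes to each set $S$, so the acceptance probability is at most $\tau^{-1}\mathrm{Tr}[\Pi_{[n,\ell]}X\sigma^{\otimes k}]$. If this trace exceeded $e^K(\theta-5\gamma)^k$, Lemma 5 and Eq. (B10) would give $f_r(\rho)\ge\theta-7\gamma$. For $f_r(\rho)\le\theta-\varepsilon$, the acceptance probability is therefore at most

$$e^{8\bar\nu K}(1-2\gamma)^k\le e^{-12K}.$$

*Completeness.* Write $N$ and $N_q$ for total photon numbers on $k$ copies. Lemma 1(i) gives $0\le N\le C\bar\nu(N_q+k)$, and $N$ changes $N_q$ by at most two. Hence

$$\|N^k\,\Pi_{q,r}^{\otimes k}\|\le\big(C\bar\nu(r+3)k\big)^k,\qquad \|(1-\Pi_{[n]})\Pi_{q,r}^{\otimes k}\|\le8^{-k}.$$

Let $Z$ be the sum of $\Pi_{q,r}$ over the survivors. Equation (B1) now gives

$$\bar X\ge e^{-6\bar\nu K}\bigg[\binom Zk\Big/\binom{k'}k-2\cdot8^{-k}\bigg].\tag{B11}$$

The right side is always at least $-\tau/100$. It is at least $e^K\tau/2$ when $Z\ge(\theta-2\gamma)k'$.

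By Eq. (B10), $Z$ is binomial with $k'$ trials and success probability at least $\theta-\gamma$. The last event thus fails with probability at most $e^{-2\gamma^2k'}$. By Lemma 2, $\Gamma$ fails with probability at most $10^{-\ell}$. Since $x/(x+\tau)$ is operator monotone on $(-\tau,\infty)$, Eq. (B11) proves the claim. ∎

## C. PREPARATION AND USE OF A QUANTUM REFERENCE FRAME

This section removes the assumption that a good frame is near the vacuum.

### 1. Filtering

On $w$ copies, let $\Lambda$ project onto the representations of $O(w-1)$ with $|\lambda|\le rw$.

**Lemma 7 (Filter).** *Suppose that $\mathrm{Tr}\,\rho\Pi_{q,r}\ge f_*$ and $w\ge C$. Then $\rho^{\otimes w}$ passes $\Lambda$ with probability at least $f_*^w$. After passing, its total photon number in the frame $q$ exceeds $n_1=\lceil C(r+1)^3w^4\rceil$ with probability at most $4(2f_*)^{-w}$.*

*Proof.* By Gaussian invariance we may take $q=0$. Then $\Lambda\ge\Pi_{\le r}^{\otimes w}$, which proves the first claim.

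Purify the input, and let $\Phi$ be its component with more than $n_1$ photons. Since $\Lambda$ conserves photon number, it suffices to prove $\|\Lambda\Phi\|\le2\cdot2^{-w/2}$.

Decompose $\Phi$ according to the set $I$ of copies with at most $r$ photons and the first copy $j$ with more than $n_1/w$ photons. There are at most $w2^w$ orthogonal pieces. Because $1-f_*<1/2$, a Chernoff bound gives $c>0$ such that the pieces with $|I|<cw$ have total squared norm at most $2^{-w}$. It remains to show that each other piece $v$, once normalized, satisfies $\|\Lambda v\|\le4^{-w}$.

Put $\delta=1/(2(r+1)w)$. Under the rotations of $I\cup\{j\}$ that fix $\mathbf 1$, the orbit of $e_j$ is a sphere of dimension $|I|-1$ and radius at least $1/\sqrt2$. A volume bound on a cap gives $L\ge32^w$ such rotations $o_1,\dots,o_L$ with $\|o_a-1\|\le\delta$ and with the points $o_ae_j$ at mutual distance at least $c'\delta$.

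Since $[\lambda]\subset(\mathbb C^{w-1})^{\otimes|\lambda|}$, we have $\|(R_{o_a}-1)\Lambda\|\le rw\delta\le1/2$. Therefore

$$\|\Lambda v\|^2\le4\Big\|\frac1L\sum_aR_{o_a}v\Big\|^2\le\frac4L+4\max_{a\ne a'}\big|\langle v|R_{o_a^{-1}o_{a'}}v\rangle\big| .$$

Fix $o=o_a^{-1}o_{a'}$ with $a\ne a'$. Let $H$ be the diagonal matrix on $I\cup\{j\}$ with entry $1$ at $j$ and entries $1/2$ on $I$. The component of $oe_j$ orthogonal to $e_j$ has length at least $c'\delta/2$. For each unit vector $x$, either $x$ or $oHx$ thus has a component of length at least $c'\delta/8$ on $I$. Hence $\|HoH\|\le1-c''\delta^2$.

Let $N_I$ count photons in $I$. The overlap $\langle v|R_ov\rangle$ is the expectation of the second quantization of $HoH$ in $2^{N_I}v$. This vector has norm at most $2^{rw}$ and more than $n_1/w$ photons in $I\cup\{j\}$. Consequently,

$$|\langle v|R_ov\rangle|\le4^{rw}(1-c''\delta^2)^{n_1/w}\le32^{-w}.$$

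Thus $\|\Lambda v\|^2\le8\cdot32^{-w}\le16^{-w}$. ∎

### 2. Distillation

**Lemma 8 (Distillation).** *For every $k\ge9$, there is a channel from $k$ copies to one copy with the following property. Let $\sigma$ be supported on $\mathcal H_{q,n}$, with $n\ge1$. Then there is a frame $q'$, depending only on $\sigma$, such that $\langle g_q|N_{q'}|g_q\rangle\le Cn^2$ and the output on $\sigma^{\otimes k}$ has fidelity at least $1-Cn^6/k$ with $g_{q'}$.*

*Proof.* Put $p=k-1$, and let $e_1,\dots,e_p$ be an orthonormal basis of $\mathbf 1^\perp$. The channel measures $\lambda$. If $\lambda$ has at most $p/4$ rows, it resets the factor $[\lambda]$ to its highest-weight vector for the planes $(e_1,e_2),(e_3,e_4),\dots$. It then chooses $j>p/2$ uniformly and outputs the register along

$$\mathbf 1/k+\sqrt{1-1/k}\;e_j .$$

This unit vector has inner product one with $\mathbf 1$, so the channel is covariant under Gaussian unitaries.

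By Williamson's theorem, there is a frame $q'$ in which $\sigma$ has $\langle a_i\rangle=\langle a_ia_l\rangle=0$. By covariance we may take $q'=0$. Lemma 1 then gives, in turn,

$$\langle N\rangle+\nu'\le n,\qquad \nu(q)\le Cn^2,\qquad \langle N^2\rangle\le Cn^6 .$$

In terms of the original copies,

$$B_{il}=\Big(1-\frac1k\Big)\sum_ja_{j,i}a_{j,l}-\frac1k\sum_{j<j'}\big(a_{j,i}a_{j',l}+a_{j',i}a_{j,l}\big).$$

The vanishing moments remove all cross terms between different summands. Hence $\langle\Delta\rangle\le(k+2)\langle N^2\rangle$.

We may assume $k\ge Cn^6$, since otherwise the claim is trivial. By Lemma 2, projecting the relative registers onto width at most $p/4$ changes the input by $O(1/k)$ in trace norm. After this projection, Eq. (A4) gives $\langle N_{\rm rel}-|\lambda|\rangle\le Cn^6$.

The reset conserves $N_{\rm rel}$. Afterward, the generator of rotations in the $i$th plane has eigenvalue $\lambda_i$, and it is bounded by the photon number in that plane. The registers $j\le p/2$ therefore hold at least $|\lambda|$ photons. The remaining relative registers together hold at most $Cn^6$ photons on average, and the mean register holds at most $n$. The output thus has mean photon number at most $Cn^6/k$, which bounds its infidelity with the vacuum. ∎

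### 3. Measurement relative to a Gaussian reference

**Lemma 9 (Use of the reference).** *Let $0\le T\le1$ act on $\mathcal H^{\otimes k}$, commute with $U(m)$, and vanish above $n\ge k$ photons. Let $\delta\in(0,1)$ and $M\ge Cn^5/\delta^2$. There is an operator $0\le\tilde T\le1$ on $\mathcal H^{\otimes(k+M)}$ that commutes with every $G^{\otimes(k+M)}$ and satisfies*

$$\big\|\tilde T(\chi\otimes|0\rangle^{\otimes M})-T\chi\otimes|0\rangle^{\otimes M}\big\|\le\delta\|\chi\|\qquad\text{for all }\chi .$$

*Proof.* Put $p=k+M-1$. Let $\mathcal K$ be the subspace where $\Delta=0$ and the mean register is empty. By Eq. (A3) and Schur's lemma, the compression of $T\otimes|0\rangle\langle0|^{\otimes M}$ to $\mathcal K$ has the form $\bigoplus_\lambda1\otimes T_\lambda$, with $T_\lambda=0$ for $|\lambda|>n$. Let $\tilde T$ act as $T_\lambda$ on every occurrence of $[\lambda]$. It has the required invariance and agrees with the compression on $\mathcal K$.

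Both $T$ and $\tilde T$ conserve photon number. It therefore suffices to treat a unit vector $v=\chi\otimes|0\rangle^{\otimes M}$ with exactly $n'$ photons.

Suppose first that $n'\le10n$. The mean register has mean photon number at most $kn'/M$. Cauchy–Schwarz gives $\langle\Delta\rangle\le4kn'^2$, and the width is at most $n'\le p/4$. By Eq. (A4), $v$ is within $C\sqrt{n^3/M}$ of $\mathcal K$. The same holds for $T\chi\otimes|0\rangle^{\otimes M}$, which proves this case.

Suppose now that $n'>10n$, so that $T\chi=0$. Let $o$ be Haar distributed in $O(p)$, and let $o'$ be its block on the first $k$ copies. Then

$$|\langle v|R_ov\rangle|\le\|o'\|^{n'}\le\|o'\|_F^{10n}.$$

Each entry of $o'$ is distributed as $(1+px)/(p+1)$, where $x$ is a coordinate of a uniform unit vector in $\mathbb R^p$. Its $L^{10n}$ norm is at most $2\sqrt{10n/p}$. The character formula for the isotypic projectors and Minkowski's inequality give

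$$\|\tilde Tv\|^2\le\sum_{|\lambda|\le n}(\dim[\lambda])^2\;\mathbb E\,|\langle v|R_ov\rangle|\le(p+1)^{2n}\Big(\frac{40k^2n}p\Big)^{5n}\le\delta^2 .\qquad∎$$

## D. FORMAL STATEMENT AND PROOF OF THEOREM 1

We use the following result [11, Theorem 1.1]; see also Refs. [12,13].

**Lemma 10 (Gaussianity test).** *For every $\delta>0$, a test on $O(1/\delta)$ copies of a pure state, with no dependence on $m$ or on the energy, always accepts Gaussian states. It rejects with probability at least $0.99$ if the fidelity with every pure Gaussian state is at most $1-\delta$.*

**Theorem S1 (Tolerant testing and estimation).** *For every $f_*\in(1/2,1)$ there is a constant $C$ with the following property. Let $m\ge1$, $r\ge0$, $\varepsilon\in(0,1/4]$ and $\theta\in[f_*,1]$. There is a test on at most $((r+2)/\varepsilon)^C$ copies of an arbitrary $m$-mode state $\rho$ that, with probability at least $2/3$, accepts if $f_r(\rho)>\theta$ and rejects if $f_r(\rho)\le\theta-\varepsilon$.*

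*Moreover, $((r+2)/\varepsilon)^C\log(2/\delta)$ copies suffice to estimate $\max\{f_r(\rho),f_*\}$ to within $\varepsilon$ with probability at least $1-\delta$.*

*Proof.* Let $w$ be an integer to be chosen below. Take $n_1$ from Lemma 7, and let $\bar\nu=Cn_1^2$ be the bound from Lemma 8.

The test of Lemma 6 consists of $k'$ single-copy projections and one final effect. Each of these commutes with $U(m)$ and may be taken to vanish above $n_0k'$ photons. Replace each by the operator of Lemma 9, with accuracy $c/k'$ and with its own reference copies. For the projections, use $\tilde T$ as the Kraus operator of survival.

We call the result the *referenced test*. It uses $M_*=\mathrm{poly}(r,w,1/\varepsilon)$ reference copies. If all of them equal $G|0\rangle$, Gaussian invariance shows that its acceptance probability is within $0.01$ of that of Lemma 6 on $G^\dagger\rho G$.

Put $\delta_*=10^{-4}/M_*$, and let $L=\Theta(1/\delta_*)$, with $L\ge M_*$, be enough copies for Lemma 10 at this accuracy. Set

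$$L'=2001L+M_*,\qquad k_0=\lceil Cn_1^6L'\rceil,\qquad W=k_0L' .$$

Since $W=\mathrm{poly}(r,w,1/\varepsilon)$, we can choose $w=O(\log((r+2)/\varepsilon))$ so that $2W(2f_*)^{-w/2}\le0.01$. The protocol is as follows.

1. Apply $\Lambda$ to fresh blocks of $w$ copies until $W$ blocks pass, and keep the first copy of each. Reject if this takes more than $100Wf_*^{-w}$ blocks.
2. Apply Lemma 8 to groups of $k_0$ retained copies. This yields $L'$ independent copies of some state $\omega$.
3. Run $1000L$ swap tests and the test of Lemma 10 on separate copies of $\omega$. Reject if any of them fails.
4. Run the referenced test on fresh copies of $\rho$ and the remaining $M_*$ copies of $\omega$.

Because $f_*^{-w}$ is polynomial in $(r+2)/\varepsilon$, so is the total number of copies.

*Completeness.* Suppose that $\mathrm{Tr}\,\rho\Pi_{q,r}\ge\theta$. By Lemma 7 and Markov's inequality, step 1 fails with probability at most $0.01$. Each retained copy is within trace distance $2(2f_*)^{-w/2}$ of a fixed state supported on $\mathcal H_{q,n_1}$.

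By Lemma 8, $\omega^{\otimes L'}$ is then within $0.02$ of $g_{q'}^{\otimes L'}$, where $\langle g_q|N_{q'}|g_q\rangle\le\bar\nu$. This ideal state passes step 3 with certainty, and Lemma 6 applies in the frame $q'$. The protocol accepts with probability at least $0.9$.

*Soundness.* Suppose that $f_r(\rho)\le\theta-\varepsilon$, and condition on step 1 succeeding. If the largest eigenvalue of $\omega$ is below $1-1/(100L)$, the swap tests all pass with probability at most $e^{-5}$.

Otherwise, $\omega^{\otimes L}$ is within $0.01$ of $\phi^{\otimes L}$ for a pure state $\phi$. If $f_0(\phi)\le1-\delta_*$, the Gaussianity test passes with probability at most $0.02$.

In the remaining case, $\omega^{\otimes M_*}$ is within $0.02$ of $(G|0\rangle)^{\otimes M_*}$ for some Gaussian unitary $G$. Since $f_r(G^\dagger\rho G)=f_r(\rho)$, step 4 accepts with probability at most $0.08$.

*Estimation.* Run the test at all thresholds $f_*+j\varepsilon\le1$, and use majority votes to reduce the total error probability to $\delta$. Output the largest accepted threshold, or $f_*$ if there is none. ∎

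*Proof of Corollary 1.* Clearly $f_s(\phi)=1$. Let $s\ge1$ and fix a frame $q$. By Lemma 1, the observable $O=N_q-(s-1)$ satisfies $\langle O\rangle\ge1+\nu'$ and $\langle O^2\rangle\le C(1+\nu')^2s^2$ in $\phi$. Cauchy–Schwarz gives

$$\Pr(O>0)\ge\langle O\rangle^2/\langle O^2\rangle\ge c/s^2 .\tag{D1}$$

Hence $f_{s-1}(\phi)\le1-c/s^2$. Estimates of $f_0,\dots,f_r$ to accuracy $c/(3r^2)$ therefore identify $s$. ∎

## E. PROOF OF THEOREM 2

Let $|\alpha_i\rangle$ be the coherent state of amplitude $\sqrt{2r}$ in mode $i$, with all other modes empty. Remove its vacuum component and normalize, obtaining orthonormal vectors $u_1,\dots,u_m$. For a set $S$ of modes and phases $\varphi_i$, put

$$\psi_{S,\varphi}=|S|^{-1/2}\sum_{i\in S}e^{\mathrm i\varphi_i}u_i .$$

Fix a frame, and use the notation of Lemma 1. Distinct states $|\alpha_i\rangle$ have overlap $e^{-2r}$, and $m=r^3$. Normal ordering therefore shows that, for $t=1,2$, the moment $\langle N_q^t\rangle$ in $\psi_{S,\varphi}$ is the average of $\langle\alpha_i|N_q^t|\alpha_i\rangle$ over $S$, up to $O(e^{-r/2}(1+\nu')^t)$. Moreover,

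$$\mu_i:=\langle\alpha_i|N_q|\alpha_i\rangle=\|V\|_F^2+\big|\sqrt{2r}\,(U+V)e_i+\kappa\big|^2,\qquad \langle\alpha_i|N_q^2|\alpha_i\rangle\le C(1+\mu_i)^2 .$$

The second bound is Lemma 1(i), applied in the frame of $|\alpha_i\rangle$.

*Small sets give rank close to at most $r$.* Let $|S|=\lfloor r/10\rfloor$. Choose the frame that squeezes only the modes in $S$, with $(U+V)e_i=e_i/\sqrt8$ and $\kappa=0$. Then $\mu_i\le2|S|+r/4\le r/2$, with the same value for all $i\in S$. The modes are independent in $|\alpha_i\rangle$, so the variance of $N_q$ is $O(r)$. By Chebyshev's inequality, $\psi_{S,\varphi}$ has fidelity $1-O(1/r)$ with a state of stellar rank at most $r$.

*The full set is far from rank at most $r$.* Let $S$ contain all $m$ modes, and let the frame be arbitrary. We have $|Ue_i|^2=1+|Ve_i|^2$, and

$$\frac1m\sum_i|Ve_i|^2\le\frac{\nu'}m,\qquad \frac1m\sum_i|Ve_i|^4\le\frac{\nu'^2}m,\qquad \Big|\frac1m\sum_i\kappa^\dagger Ue_i\Big|\le\frac{1+\nu'}{\sqrt m}.$$

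It follows, uniformly over frames and phases, that

$$\langle N_q\rangle\ge(1-o(1))(2r+\nu'),\qquad \langle N_q^2\rangle\le C(r+\nu')^2 .$$

The first inequality of Eq. (D1), with $O=N_q-r$, gives $f_r(\psi_{S,\varphi})\le1-\varepsilon_0$ for a universal $\varepsilon_0>0$.

*The two ensembles are indistinguishable.* Average $\psi_{S,\varphi}^{\otimes k}$ over independent uniform phases and a uniform set $S$ of the given size. The result is block diagonal in the multiset of the $k$ indices. An index repeats with probability at most $k^2/|S|$. Conditioned on no repetition, the state is the uniform mixture of symmetrized products of $k$ distinct vectors $u_i$, whatever the size of $S$.

The two ensembles are therefore within trace distance $O(k^2/r)$. Replacing the states of the first ensemble by states of rank at most $r$ adds $O(\sqrt{k/r})$. A constant distinguishing advantage thus requires $k=\Omega(\sqrt r)$. ∎
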